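# The Best-Response Gap of k-th Order Bayes Envelopes in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor and Shimkin (2003) showed that the empirical Bayes envelope of a stochastic game need not be attainable, and suggested that a loss relative to the best-response reward is inherent in envelopes based on state-action frequencies. We determine how much of this loss remains when an envelope may use the frequencies of all blocks of $k+1$ consecutive states and opponent's actions. The *gap* of a continuous attainable envelope is its largest loss at frequencies that agree with a stationary strategy of the opponent. For finite games with positive transition probabilities and at least two opponent's actions, the least gap, in the worst case over rewards, has one of four orders: $0$, $e^{-\Theta(k)}$, $k^{-2}$ or $k^{-3/2}$, the last two up to logarithmic factors. The order is read off the transition kernel, and is zero only if the decision maker cannot affect the transitions. The envelopes that achieve these rates are not claimed to guarantee the value of the game. For every irreducible game we also construct a convex envelope that does guarantee the value, with bounded Lipschitz constant and gap $O(1/k)$. As a bound uniform over games of bounded size and hitting time, this is optimal up to a logarithm among envelopes whose Lipschitz constants are polynomial in $k$.

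**Keywords:** Bayes envelope, Stochastic games, Regret minimization, Block frequencies, Lower bounds.

## 1 Introduction

A decision maker (P1) plays a finite stochastic game against an arbitrary opponent (P2), and wants a high average reward. If P2's observed frequencies agree with a stationary strategy $g$, a natural goal is the best-response reward against $g$. In repeated matrix games this goal can be met (Hannan, 1957).

Mannor and Shimkin (2003), henceforth MS, call this goal the empirical Bayes envelope (EBE). They show that it is attainable when P2 alone controls the transitions, and give a game in which it is not. Under a reachability assumption they attain its lower convex hull, the CBE. In their conclusion they suggest that some loss is unavoidable for envelopes that depend only on state-action frequencies.

The evident remedy is to record longer blocks of play, as MS do for repeated matrix games in their Section 4.2. We ask how far this remedy can go. Suppose that, after every string of the last $k$ states and P2's actions, P2's empirical mixed action at each current state is the one prescribed by $g$. How close to the best-response reward against $g$ can P1 be sure to come?

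Theorem 3.1 answers this for every positive kernel in which P2 has at least two actions. If P1 affects even one transition, there is a reward function for which no finite $k$ closes the gap. This confirms the suggestion of MS at every order, and is a converse to their single-controller theorem. The gap decays exponentially when P2 cannot avoid P1's influence on the transitions. When P2 can avoid it, the decay is only polynomial, with exponent $2$ or $3/2$.

The exponents arise as follows. If P1 affects the transitions often, he can mark a short sampling period so that it remains recognizable in the block frequencies. P2 can then appear stationary only by agreeing with that sample. P2's defense is to let P1 affect about one transition per block, and to open with play that can later be completed to either of two stationary strategies. These strategies differ by order $k^{-1/2}$ or $k^{-1}$, depending on the kernel, and P1 loses that amount on a fraction $1/k$ of the stages.

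Unattainable best-response goals and their relaxations have since been studied for variable stage durations (Mannor and Shimkin, 2008) and sample path constraints (Mannor et al., 2009). Mannor et al. (2014) show that convex relaxations can be strictly improved, and Bernstein et al. (2014) obtain better guarantees when the opponent's play is restricted over time. For episodic games, Liu et al. (2026) use a benchmark determined by the policies that the opponent actually employs. Conditioning on recent play is classical in repeated games (Fudenberg and Levine, 1999). We know of no earlier bounds on the gap of a stochastic game in terms of the block length.

Several ideas used below are borrowed. An opponent who plays in phases appears in the counterexample of MS, and our use of two indistinguishable alternatives follows Le Cam's method (see Tsybakov, 2009). The convex envelope follows the response-based approach of MS and of Bernstein and Shimkin (2015). Running an experts algorithm on action values at each state is due to Even-Dar et al. (2009).

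Section 2 contains the model and two preliminary lemmas. Section 3 states the results and constructs the convex envelope. Section 4 proves the upper bounds for a fixed kernel, and Section 5 proves the lower bounds. Section 6 lists open questions.

## 2 Model and Preliminaries

### 2.1 The Model

The state set $\mathcal S$ and the action sets $\mathcal A,\mathcal B$ have $S,A,B$ elements. At stage $t$ the players observe the past and the state $s_t$, and simultaneously choose $a_t,b_t$. P1 receives $r(s_t,a_t,b_t)\in[-1,1]$, and the next state has law $P(\cdot|s_t,a_t,b_t)$. The average reward is $\hat r_t$.

Let $F$ and $G$ be the sets of stationary strategies of P1 and P2. A pair $(f,g)$ induces a transition matrix $P_{f,g}$. Functions of actions are extended linearly to mixed actions and stationary strategies.

**Assumption 1** *Every matrix $P_{f,g}$ is irreducible.*

This is assumed throughout. Write $d_{f,g}$ for the invariant law, $r(f,g)$ for the average reward, and $r^{BR}(g)=\max_f r(f,g)$. The value of the game satisfies $\mathrm v\le r^{BR}(g)$. Unmarked norms are $\ell_1$ norms, and $e_i$ is a unit vector. The letters $c,C$ denote positive constants that may change from line to line.

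There is $p_0>0$ such that any given state is visited within the next $S$ stages with probability at least $p_0$, even if the actions are chosen jointly. To see this, start from the given state, and repeatedly add the states from which every action pair can enter the current set. By Assumption 1 this exhausts $\mathcal S$. Thus mean hitting and return times are at most $H=S/p_0$, and invariant state laws are at least $1/H$ in each coordinate.

**Lemma 2.1** *(i) For each $g$ there is a vector $w_g$, with $w_g(1)=0$ and $\|w_g\|_\infty\le 2H$, such that*
$$r^{BR}(g)+w_g(s)=\max_a Q_g(s,a,g),\qquad Q_g(s,a,b)\triangleq r(s,a,b)+P(\cdot|s,a,b)\cdot w_g. \tag{2.1}$$
*Both $w_g$ and $r^{BR}(g)$ are Lipschitz in $g$, with constants that depend only on $H$.*

*(ii) Every probability vector $d$ satisfies $\|d-d_{f,g}\|\le 2H\|d-dP_{f,g}\|$.*

**Proof:** Equation (2.1) is the optimality equation of an irreducible Markov decision process (Puterman, 1994, Chapter 8). Stopping at state 1 bounds $w_g$.

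Put $u=w_{g'}-w_g$, $\beta=r^{BR}(g')-r^{BR}(g)$ and $\delta=(1+2H)\|g-g'\|$. Subtracting the two equations gives $P_2u-\delta\le u+\beta\le P_1u+\delta$, where $P_1,P_2$ are matrices of stationary pairs. Integrating against their invariant laws gives $|\beta|\le\delta$. Stopping at state 1 then gives $\|u\|_\infty\le2H\delta$.

For (ii), let $\|\phi\|_\infty\le1$ and solve $\phi-d_{f,g}\cdot\phi=(I-P_{f,g})w$ with $\|w\|_\infty\le2H$. Then $(d-d_{f,g})\cdot\phi=(d-dP_{f,g})\cdot w$. ∎

We also use the following identity, valid for every vector $w$:
$$r(f,g)=\sum_s d_{f,g}(s)\big[r(s,f,g)+P(\cdot|s,f,g)\cdot w-w(s)\big]. \tag{2.2}$$

### 2.2 Approachability with Windows

Put $z_t=(s_t,b_t)$. The *window* at stage $t$ is $\omega_t=(z_{t-k},\dots,z_t)\in\Omega=(\mathcal S\times\mathcal B)^{k+1}$, padded arbitrarily for $t\le k$. Write $\omega=(\bar\omega,b)$, where the *context* $\bar\omega$ ends with the current state $s$. If the next state is $s'$, the next context is denoted by $\omega s'$.

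The next lemma adapts Blackwell's (1956) argument. Related results are in Shimkin and Shwartz (1993) and Milman (2006). Let $m(\omega,a)$ be a vector payoff, and designate either player as the minimizer.

**Lemma 2.2** *For every vector $u$ there are $\lambda(u)$ and $W_u$, with $|\lambda(u)|\le\|u\cdot m\|_\infty$ and $\|W_u\|_\infty\le2(H+k)\|u\cdot m\|_\infty$, such that*
$$\lambda(u)+W_u(\bar\omega)=\operatorname{val}_{a,b}\Big[u\cdot m(\omega,a)+\sum_{s'}P(s'|s,a,b)W_u(\omega s')\Big]. \tag{2.3}$$
*If a compact convex set $\mathcal C$ satisfies $\lambda(u)\le\max_{x\in\mathcal C}u\cdot x$ for all $u$, the minimizer can make the average payoff converge to $\mathcal C$ almost surely. The rate is uniform over the other player's strategies, the initial context, and sets $\mathcal C$ in a bounded region.*

**Proof:** Consider the discounted game with payoff $u\cdot m$. Two initial contexts with the same current state affect only the first $k$ payoffs, so their values differ by at most $2k\|u\cdot m\|_\infty$. Stopping optimal play at state 1 shows that every value is within $2(H+k)\|u\cdot m\|_\infty$ of the value at a fixed context ending in state 1. Letting the discount factor tend to 1 along a subsequence in Shapley's equation gives (2.3).

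Play in blocks of lengths $1,2,\dots$. Let block $j$ end at time $t_j$ with total payoff $X_j$. Let $x_j$ be the Euclidean projection of $X_j/t_j$ on $\mathcal C$, and put $u_j=X_j-t_jx_j$. In the next block the minimizer plays optimally in (2.3) for $u_j$. Since $\lambda(u_j)\le u_j\cdot x_j$ and $\|u_j\|_2=O(j^2)$, expanding $\|X_{j+1}-t_{j+1}x_j\|_2^2$ gives
$$E\big[\|u_{j+1}\|_2^2\mid\text{past}\big]\le\|u_j\|_2^2+Cj^2 .$$
Hence $\|u_j\|_2^2/t_j^2+C'/j$ is a nonnegative supermartingale with mean $O(1/j)$. The maximal inequality completes the proof. ∎

## 3 Envelopes of Order k

### 3.1 The Best-Response Gap

Let $y_t\in\Delta(\Omega)$ be the empirical law of $\omega_1,\dots,\omega_t$. For $g\in G$ define the linear map
$$(D_gy)(\bar\omega,b)=y(\bar\omega,b)-y(\bar\omega)\,g(b|s).$$
We call $y$ *compatible* with $g$ if $D_gy=0$. For $k=0$ this is the state-based compatibility of MS.

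**Definition 3.1** *An* envelope of order $k$ *is a continuous function $h:\Delta(\Omega)\to\mathbb R$. It is* attainable *if P1 has a strategy such that, for every $\epsilon>0$,*
$$\Pr\Big(\inf_{t\ge T}\big(\hat r_t-h(y_t)\big)<-\epsilon\Big)\to0\quad\text{as }T\to\infty,$$
*uniformly over P2's strategies and the initial state. Its* gap *is*
$$\operatorname{gap}(h)=\max\{r^{BR}(g)-h(y):\ g\in G,\ D_gy=0\}.$$

Let $\gamma_k(P,r)$ be the infimum of the gap over attainable envelopes of order $k$, and let $\gamma_k(P)=\sup_{|r|\le1}\gamma_k(P,r)$. These numbers are nonnegative, since P2 may actually play $g$. They are nonincreasing in $k$, since an envelope may ignore the oldest pair.

### 3.2 Main Results

Call $(s,b)$ *passive* if $P(\cdot|s,a,b)$ does not depend on $a$, and *active* otherwise. An *influence vector* is a difference $P(\cdot|s,a,b)-P(\cdot|s,a',b)$. Let $G_0\subseteq G$ be the set of strategies that use only passive pairs.

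Let $\mathcal S_1$ be the set of states with exactly one passive action, and let $P_s$ be the transition law under that action. Define
$$V=\Big\{\sum_{s\in\mathcal S_1}\zeta(s)(e_s-P_s):\ \sum_{s\in\mathcal S_1}\zeta(s)=0\Big\}.$$

**Theorem 3.1** *Suppose that all transition probabilities are positive and $B\ge2$. There are $c,C>0$, depending on $P$, such that the following hold for all sufficiently large $k$.*

*(a) If no pair is active, then $\gamma_k(P)=0$. This holds for every $k\ge0$.*

*(b) If $G_0=\emptyset$, then $e^{-Ck}\le\gamma_k(P)\le e^{-ck}$.*

*(c) If $G_0\ne\emptyset$, some pair is active, and all influence vectors lie in $V$, then*
$$ck^{-2}\le\gamma_k(P)\le C(\log k/k)^2 .$$

*(d) If $G_0\neq\emptyset$ and some influence vector lies outside $V$, then*
$$ck^{-3/2}\le\gamma_k(P)\le C(\log k/k)^{3/2}.$$

*Each lower bound holds with one reward function that does not depend on $k$. The upper bounds require only Assumption 1.*

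By monotonicity, the reward functions in (b)–(d) have $\gamma_k(P,r)>0$ at every order.

**Example 1:** All four types occur among positive kernels with $S=A=B=2$. The kernel in Section 5 of MS has four active pairs and is of type (b). A kernel with one active pair at each state is of type (c), since $V$ then contains every vector with zero sum. A kernel with a single active pair is of type (d), since $V=\{0\}$. Thus removing some of P1's influence can make the gap decay more slowly. ∎

The constants in Theorem 3.1 depend on the kernel. The next result is uniform. Lipschitz constants refer to the $\ell_1$ norm.

**Theorem 3.2** *(i) Under Assumption 1, for every $k\ge1$ there is an attainable convex envelope $h_k\ge\mathrm v$ of order $k$, with Lipschitz constant at most $C$ and gap at most $C/k$. Here $C$ depends only on $S,B,H$. The same strategy attains the state-based CBE of MS.*

*(ii) For every $N\ge1$ there is $c>0$ such that, for all large $k$, some game with $S=A=B=2$ and all transition probabilities at least $1/4$ has the following property. Every attainable envelope of order $k$ with Lipschitz constant at most $k^N$ has gap at least $c/(k\log k)$.*

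**Remark 1:** The lower bounds assume neither convexity nor safety ($h\ge\mathrm v$). The envelopes that match them in Theorem 3.1 are not claimed to have these properties, or to have controlled Lipschitz constants. When $\mathrm v=\min r$, as in the counterexample of MS, they become safe on replacing $h$ by $\max(h,\mathrm v)$.

### 3.3 The Convex Envelope of Order k

Index the coordinates of a window as $z_0,\dots,z_k$. Call a window law *shift invariant* if its first $k$ and last $k$ coordinates have the same law. Given $g$, put
$$\xi_{s,b}(s',b')=1\{s'=s\}\big(1\{b'=b\}-g(b|s)\big).$$
If $x$ is shift invariant and $|\phi|\le1$, moving position $j$ to the end of the window gives
$$\big|E_x[\phi(z_0,\dots,z_{j-1})\,\xi_{s,b}(z_j)]\big|\le\|D_gx\|. \tag{3.1}$$

**Proof of Theorem 3.2(i):** For $f\in F$, let $X(f)$ be the set of shift invariant laws under which $s_{j+1}$, given $z_0,\dots,z_j$, has law $P(\cdot|s_j,f,b_j)$. For $x\in X(f)$, let $g_x$ be the conditional law of $b_k$ given $s_k$. The state marginal of $x$ is then $d_{f,g_x}\ge1/H$.

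Let $BR(g)$ be the set of $f$ supported on the maximizers in (2.1). Define the compact convex set
$$\mathcal C=\operatorname{conv}\big\{(r^{BR}(g_x),x):\ x\in X(f),\ f\in BR(g_x)\big\}.$$

*P1 can approach $\mathcal C$.* Apply Lemma 2.2 with $m=(r,e_\omega)$ and P1 minimizing. Given $u$, let $g'(\cdot|\bar\omega)$ be optimal for P2 in (2.3). Let $\operatorname{Inv}(f)\subseteq X(f)$ be the set of invariant window laws under $(f,g')$. On $F\times\{x:\min_s x(s_k=s)\ge1/H\}$, the correspondence
$$(f,x)\mapsto BR(g_x)\times\operatorname{Inv}(f)$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. Integrating P2's guarantee in (2.3) against this point gives $\lambda(u)\le u\cdot(r^{BR}(g_x),x)$, as required.

*The estimate on $\mathcal C$.* We show that every $(\bar r,x)\in\mathcal C$ and $g\in G$ satisfy
$$\bar r\ge r^{BR}(g)-C\delta,\qquad\delta=1/k+\|D_gx\|. \tag{3.2}$$
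We may assume $k\ge2$. Write $(\bar r,x)=E(r^{BR}(g_i),x_i)$ for a random index $i$, with $x_i\in X(f_i)$ and $g_i=g_{x_i}$. Put $d_i=d_{f_i,g_i}$, and draw a window from $x_i$.

Let $n=\lfloor k/2\rfloor$. Let $\xi'$ and $\xi''$ be the averages of the vector $\xi(z_j)$ over $0\le j<n$ and over $n\le j<2n$. Expanding the squares and using (3.1) gives $E\|\xi'\|^2+E\|\xi''\|^2\le C\delta$. Moreover,
$$E[\xi''_{s,b}\mid i]=d_i(s)\big(g_i(b|s)-g(b|s)\big), \tag{3.3}$$
so $E\|g_i-g\|^2\le C\delta$.

Let $\hat d$ be the empirical law of $s_0,\dots,s_{n-1}$. Given $i$,
$$\hat d-\hat dP_{f_i,g}=\sum_{s,b}\xi'_{s,b}P(\cdot|s,f_i,b)+M+O(1/n),$$
where $M$ is an average of $n$ bounded martingale differences. Replacing $g$ by $g_i$ on the left costs $O(\|g_i-g\|)$. Lemma 2.1(ii) therefore gives $E\|\hat d-d_i\|^2\le C\delta$.

The function $\phi(v)=1/\max(v,1/H)$ is bounded and Lipschitz. By (3.3),
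$$E[g_i(b|s)-g(b|s)]=E\big[\xi''_{s,b}\phi(\hat d(s))\big]+E\big[\xi''_{s,b}\big(\phi(d_i(s))-\phi(\hat d(s))\big)\big].$$
The first term is $O(\delta)$ by (3.1), and the second is $O(\delta)$ by Cauchy–Schwarz.

Now fix $f\in BR(g)$. By (2.2),
$$r^{BR}(g_i)\ge r(f,g_i)=r^{BR}(g)+\sum_{s,b}d_{f,g_i}(s)\big(g_i(b|s)-g(b|s)\big)Q_g(s,f,b).$$
Replacing $d_{f,g_i}$ by $d_{f,g}$ costs $O(\|g_i-g\|^2)$, by Lemma 2.1(ii). Taking expectations proves (3.2).

*The envelope.* With $C$ as in (3.2), set
$$h_k(y)=\min_{(\bar r,x)\in\mathcal C}\big(\bar r+2C\|y-x\|\big).$$
This function is convex, $2C$-Lipschitz and at least $\mathrm v$, and it is attained by approaching $\mathcal C$. If $D_gy=0$ then $\|D_gx\|\le2\|x-y\|$, so $h_k(y)\ge r^{BR}(g)-C/k$.

Finally, the state-based CBE is a continuous convex function of the one-stage marginal, and is at most $r^{BR}(g_x)$ at each generator of $\mathcal C$. It is therefore attained as well. ∎

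## 4 Faster Rates for a Fixed Kernel

This section proves the upper bounds of Theorem 3.1. Constants depend only on $P$.

### 4.1 Single Controller Games

Suppose that no pair is active. Theorem 4.3 of MS states that $\sum_s\max_a\sum_b y(s,b)r(s,a,b)$ is then attainable, where $y(s,b)$ is the marginal of the last pair. Add to it the term
$$2H\Big\|\sum_{s,b}y(s,b)\big(e_s-P(\cdot|s,b)\big)\Big\|.$$
This term vanishes along play at a uniform rate, by Azuma's inequality, so the sum is attainable. By Lemma 2.1(ii) it is at least $r^{BR}(g)$ whenever $D_gy=0$. This proves (a).

### 4.2 A Strategy with Marked Samples

Suppose now that some pair is active. By avoiding finitely many proper subspaces, choose mixed actions $\alpha^0,\alpha^1$ that induce different transition laws at every active pair. Put $\alpha^\ell=(1-\ell)\alpha^0+\ell\alpha^1$. Distinct probability vectors are linearly independent. So for each active pair $z=(s,b)$ there is a function $\psi_z$ on $\mathcal S$ with
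$$P(\cdot|s,\alpha^\ell,b)\cdot\psi_z=\ell\qquad(0\le\ell\le1).$$

Fix a large $k$ and an integer $K\ge k$. Put $\epsilon=1/K$, $n=\log K$ and $L=\lfloor k/3\rfloor$. P1 plays arbitrarily up to stage $K$. Epoch $j\ge1$ consists of the stages $K^j<t\le K^{j+1}$, and has two phases.

1. *Sampling phase.* For the first $K^{j-1}$ stages, P1 alternates $L$ stages of $\alpha^0$ with $L$ stages of $\alpha^{\ell_j}$. Here $\ell_j=1/2$ for odd $j$, and $\ell_j=1$ for even $j$. Let $\hat g_j$ be P2's empirical strategy in this phase, arbitrary at unvisited states.
2. *Main phase.* At each state $s$, P1 starts a new exponential weights algorithm, with gains $Q_{\hat g_j}(s,\cdot,b_t)$ and learning rate $\nu=K^{-j/2}$.

Over $T$ rounds with bounded gains, the mixed actions of exponential weights have regret $O(1/\nu+\nu T)$ (Freund and Schapire, 1999). They change by $O(\nu)$ per round. Denote P1's mixed action at stage $\tau$ by $\alpha_\tau$.

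A *run* is a set of $L$ consecutive stages among the first $k$ stages of a window. Call a stage *noisy* if some run in its window contains at least $C_1n$ occurrences of an active pair $z=(s,b)$, and the average of
$$\psi_z(s_{\tau+1})-P(\cdot|s,\alpha_\tau,b)\cdot\psi_z$$
over these occurrences exceeds $1/20$ in absolute value. These terms are martingale differences. Apply Azuma's inequality, with a union bound over the pair, the run and the number of occurrences. Given the history before its window, a stage is then noisy with probability at most $Ck^2e^{-cC_1n}$. Fix $C_1$ so that this is at most $\epsilon^5$.

Call a history of length $t$ under this strategy *regular* if it has at most $\epsilon^5t+t^{2/3}$ noisy stages, and all partial sums of each of the following finitely many sequences are bounded in absolute value by $t^{2/3}$:
$$1\{\omega_\tau=\omega,\ a_\tau=a\}\big(1\{s_{\tau+1}=s'\}-P(s'|s_\tau,a_\tau,b_\tau)\big), \tag{4.1}$$
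$$1\{z_\tau=z\}\big(1\{a_\tau=a\}-\alpha_\tau(a)\big). \tag{4.2}$$
The probability of irregularity is summable in $t$, uniformly over P2's strategies. This follows from Azuma's inequality, applied to the noisy stages along residue classes modulo $k+1$.

**Proposition 4.1** *There is a constant $C_0$ with the following property. Take regular histories with lengths $t\to\infty$ and $y_t\to y$, where $D_gy=0$. Let $\eta$ be the maximum of $g(b|s)$ over active pairs. Then $\limsup\,(r^{BR}(g)-\hat r_t)$ is at most:*

*(i) $C\epsilon$, if $\eta\ge C_0n/k$;*

*(ii) $C\epsilon+C(n/k)^{3/2}$, in all cases;*

*(iii) $C\epsilon+C(n/k)^2$, for kernels of type (c).*

**Proof:** Throughout, $k$ and $K$ are fixed while $t\to\infty$. Let $z^*$ be an active pair that attains $\eta$.

*Step 1: Typical windows.* The law $y$ is shift invariant. By compatibility, each $b_j$ has conditional law $g(\cdot|s_j)$ given the preceding part of the window. By (4.1), the conditional law of $s_{j+1}$ is a mixture of the laws $P(\cdot|s_j,a,b_j)$. Call a window *typical* if:

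- $\|\sum_j\xi(z_j)\|\le C\sqrt{kn}$;
- it contains at most $C(\eta k+n)$ active pairs;
- in the case $\eta\ge C_0n/k$, each run contains at least $C_1n$ occurrences of $z^*$.

Under $y$, each stage is active with conditional probability at most $B\eta$. The pair $z^*$ occurs within the next $S$ stages with conditional probability at least $p_0\eta$. For large $C$ and $C_0$, the Azuma and Chernoff bounds give the atypical windows $y$-probability at most $\epsilon^5$. Hence at most $\epsilon^5t+o(t)$ stages have atypical windows.

*Step 2: A rough estimate.* Suppose that $t$ lies in epoch $j$. Let $I$ be the sampling phase of epoch $j-1$, or that of epoch $j$ if it is complete. Let $\hat g$ be its estimate and $\ell$ its level.

Since $|I|\ge\epsilon^3t$, atypical windows form a fraction at most $\epsilon^2+o(1)$ of $I$. By (4.1), every limit of the state frequencies in $I$ is an invariant law, so these frequencies are at least $1/H-o(1)$. Averaging the first two properties over $I$ gives, for large $t$,
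$$\|\hat g-g\|\le C\sqrt{n/k},\qquad \hat g(b|s)\le C(\eta+n/k)\ \text{ for active }(s,b). \tag{4.3}$$

*Step 3: Recognizing the sample.* Suppose that $\eta\ge C_0n/k$. For each run, average $\psi_{z^*}(s_{\tau+1})$ over the occurrences of $z^*$, with value 0 if there are none. Define the *amplitude* as the largest of these averages minus the smallest. It is a function of the context.

Consider a stage that is not noisy, and whose window is typical and lies in a single phase. In a sampling phase of level $\ell'$, the window contains a full run of $\alpha^0$ and a full run of $\alpha^{\ell'}$. The amplitude is then within $1/10$ of $\ell'$. In a main phase, the mixed action at a given state varies across the window by an amount that vanishes with the epoch. The amplitude is then at most $1/10+o(1)$.

Let $\phi(\bar\omega)$ indicate that the amplitude is within $1/5$ of $\ell$. Earlier sampling phases of level $\ell$ have total length at most $2\epsilon^2|I|$, and no later one has begun. Only $o(t)$ windows straddle two phases. So $\phi(\bar\omega_\tau)$ differs from $1\{\tau\in I\}$ on at most $4\epsilon^2|I|+o(t)$ stages. Compatibility gives $\sum_{\tau\le t}\phi(\bar\omega_\tau)\xi(z_\tau)=o(t)$. Hence, for large $t$,
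$$\|\hat g-g\|\le C\epsilon^2. \tag{4.4}$$

*Step 4: The reward.* Let $f\in BR(g)$ be deterministic. By (2.1), (4.1) and compatibility,
$$t\big(r^{BR}(g)-\hat r_t\big)=\sum_{\tau\le t}\big[Q_g(s_\tau,f,b_\tau)-Q_g(s_\tau,a_\tau,b_\tau)\big]+o(t).$$
At most $3\epsilon t$ stages lie outside the main phases of epochs $j-1$ and $j$. Within either phase, the summand equals
$$\big[Q_{\hat g}(s_\tau,f,b_\tau)-Q_{\hat g}(s_\tau,a_\tau,b_\tau)\big]+q_\tau\cdot(w_g-w_{\hat g}),$$
where $q_\tau$ is an influence vector that vanishes at passive pairs. The brackets sum to at most $o(t)$, by the regret bound and (4.2). Active pairs have frequency at most $B\eta+o(1)$. Therefore
$$r^{BR}(g)-\hat r_t\le C\epsilon+B\eta\max_{q,\hat g}|q\cdot(w_g-w_{\hat g})|+o(1), \tag{4.5}$$
where $q$ ranges over influence vectors and $\hat g$ over the estimates of Step 2. Lemma 2.1 and (4.4) give (i). If $\eta<C_0n/k$, then (4.3) gives (ii).

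For (iii), write $q=\sum_{s\in\mathcal S_1}\zeta(s)(e_s-P_s)$ with $\sum\zeta(s)=0$, and let $\beta_s$ be the passive action at $s\in\mathcal S_1$. For every $g'\in G_0$, equation (2.1) gives
$$q\cdot w_{g'}=\sum_{s\in\mathcal S_1}\zeta(s)\max_a r(s,a,\beta_s),$$
which does not depend on $g'$. If $\eta<C_0n/k$, then by (4.3) both $g$ and $\hat g$ lie within $Cn/k$ of $G_0$. The maximum in (4.5) is then at most $Cn/k$. ∎

**Proof of the upper bounds in Theorem 3.1(b)–(d):** In type (b), some state has only active actions, so $\eta\ge1/B$ for every $g$. Take $K=\lfloor e^{k/(BC_0)}\rfloor$. In types (c) and (d), take $K=k^2$. Let $\gamma>0$ be the resulting bound in Proposition 4.1, and define
$$h^N(y)=\max\{r^{BR}(g)-2\gamma-N\|y-y'\|:\ g\in G,\ D_gy'=0\}.$$
Each $h^N$ is continuous and has gap at most $2\gamma$.

Suppose that for every $N$ some regular history of length $t\ge N$ has $\hat r_t<h^N(y_t)$. The maximizing $y'$ satisfies $\|y_t-y'\|\le2/N$. A subsequence along which $(g,y')$ converges then contradicts Proposition 4.1. So for some $N$, all long regular histories satisfy $\hat r_t\ge h^N(y_t)$, and $h^N$ is attainable. ∎

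## 5 No Finite Order Closes the Gap

In this section $k\ge1$, and all transition probabilities are at least $p>0$.

### 5.1 Completing a History

Let $\Pi(g)$ be the set of invariant window laws obtained when P2 plays $g$ and P1's action is a function of the current window, including P2's current action. Every $\pi\in\Pi(g)$ satisfies $D_g\pi=0$ and
$$\pi(z_0,\dots,z_k)\ge p\prod_{j\le k}g(b_j|s_j)\prod_{j<k}\min_aP(s_{j+1}|s_j,a,b_j). \tag{5.1}$$
For an integer $\Lambda\ge2$ and $\epsilon>0$, say that $y$ is *$(\Lambda,\epsilon)$-dominated by $g$* if
$$\sum_\omega\big(y(\omega)-\Lambda\pi(\omega)\big)^+\le\epsilon\quad\text{for all }\pi\in\Pi(g).$$

The main step is that P2 can extend a dominated history to a nearly compatible one, however P1 steers the state.

**Lemma 5.1** *Fix $k,g,\Lambda,\epsilon$. P2 has a rule for playing stages $T+1,\dots,\Lambda T$ with the following property. For any strategy of P1, outside an event whose probability vanishes as $T\to\infty$, if $y_T$ is $(\Lambda,\epsilon)$-dominated by $g$ then*
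$$\|D_gy_{\Lambda T}\|\le12(H+k)\epsilon .$$

**Proof:** Strengthen P1 by letting him see $b_t$ before he acts. Formally, his actions become maps $\mathcal B\to\mathcal A$. The hitting bound $H$ still holds, and the operator in (2.3) becomes $\min_b\max_a$.

Apply Lemma 2.2 with P2 minimizing and $m(\omega)=D_ge_\omega$, so that $\|u\cdot m\|_\infty\le2\|u\|_\infty$. Define
$$J_u(\omega)=u\cdot m(\omega)+\max_a\sum_{s'}P(s'|s,a,b)W_u(\omega s')-W_u(\bar\omega)-\lambda(u).$$
Then $0\le J_u\le M\|u\|_\infty$, where $M=12(H+k)$. Let $\pi\in\Pi(g)$ correspond to the maximizing actions. Invariance and $D_g\pi=0$ give
$$\pi\cdot J_u=-\lambda(u).$$

Now sum the definition of $J_u$ along the first $T$ stages, bounding the maximum below by the action that P1 actually used. The terms in $W_u$ telescope up to a martingale. This martingale is linear in $W_u$, so it is controlled by finitely many coordinate martingales. With probability tending to one, simultaneously for all $u$,
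$$u\cdot D_gy_T\le\lambda(u)+y_T\cdot J_u+o(1)\|u\|_\infty .$$
Since $J_u\ge0$, domination gives $y_T\cdot J_u\le-\Lambda\lambda(u)+M\epsilon\|u\|_\infty$. Hence
$$(\Lambda-1)\lambda(u)\le-u\cdot D_gy_T+(M\epsilon+o(1))\|u\|_\infty .$$
This is the condition of Lemma 2.2 for the $\ell_1$ ball with center $-D_gy_T/(\Lambda-1)$ and radius $(M\epsilon+o(1))/(\Lambda-1)$. P2 approaches this ball during the remaining $(\Lambda-1)T$ stages. Then $\Lambda\|D_gy_{\Lambda T}\|\le M\epsilon+o(1)$ with probability tending to one. Since $\Lambda\ge2$, the claim follows. ∎

### 5.2 A Two-Point Bound

Fix an active pair $(s^*,b^*)$ and two actions, labelled $a^0$ and $a^1$, such that
$$q=P(\cdot|s^*,a^1,b^*)-P(\cdot|s^*,a^0,b^*)\ne0 .$$
Put $\mathcal A_{s^*}=\{a^0,a^1\}$, and $\mathcal A_s=\{a^0\}$ for $s\ne s^*$. For a function $\rho:\mathcal S\times\mathcal B\to[-1,1]$ to be chosen later, take
$$r(s,a,b)=\tfrac p8\,\rho(s,b)-\tfrac12\,1\{a\notin\mathcal A_s\}. \tag{5.2}$$

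Let $f_i$ play $a^i$ at $s^*$ and $a^0$ elsewhere. Let $\zeta_g$ be the unique row vector with zero sum such that $\zeta_g(I-P_{f_0,g})=q$. It is nonzero and continuous in $g$. Put
$$\theta(g)=\sum_s\zeta_g(s)\rho(s,g).$$
Call $g$ *simple* if the support of $g(\cdot|s^*)$ contains $b^*$ and no other active action. In this subsection, constants depend only on $p$.

**Lemma 5.2** *Let $g$ be simple with $\theta(g)\neq0$. Put $i=1$ if $\theta(g)>0$, and $i=0$ otherwise. Let $N_t$ count the stages $\tau\le t$ with $z_\tau=(s^*,b^*)$ and $a_\tau\ne a^i$. Under any strategies, almost surely,*
$$\hat r_t\le r^{BR}(g)-c|\theta(g)|N_t/t+C\|D_gy_t\|+o(1).$$

**Proof:** Let $w^0,w^1$ solve the Poisson equations of $(f_0,g)$ and $(f_1,g)$. The transition matrices contract the span by a factor of at most $1-p$, and the rewards of these pairs have span at most $p/4$. So $w^0$ and $w^1$ have span at most $1/4$.

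By the definition of $\zeta_g$, we have $q\cdot w^0=p\,\theta(g)/8$. Two applications of (2.2) give
$$r(f_1,g)-r(f_0,g)=d_{f_1,g}(s^*)g(b^*|s^*)\,q\cdot w^0=d_{f_0,g}(s^*)g(b^*|s^*)\,q\cdot w^1 .$$
Thus $q\cdot w^i$ has the sign of $\theta(g)$, and $p^2|\theta(g)|/8\le|q\cdot w^i|\le1/4$.

Put $Q(s,a,b)=r(s,a,b)+P(\cdot|s,a,b)\cdot w^i$. Compared with $f_i(s)$, a penalized action lowers $Q$ by at least $1/4$. At $s^*$ the two unpenalized actions tie when $b$ is passive, and $a^{1-i}$ loses $|q\cdot w^i|$ when $b=b^*$. So $f_i(s)$ maximizes $Q(s,\cdot,b)$ for every $b$ in the support of $g(\cdot|s)$. In particular, $r^{BR}(g)=r(f_i,g)$.

By telescoping, $\hat r_t$ is the average of $Q(s_\tau,a_\tau,b_\tau)-w^i(s_\tau)$, up to $o(1)$. With $f_i(s_\tau)$ in place of $a_\tau$, this average is within $C\|D_gy_t\|$ of $r^{BR}(g)$. Actions outside the support of $g$ have frequency at most $\|D_gy_t\|$. The claim follows. ∎

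**Proposition 5.3** *Let $g^+,g^-$ be simple, with $\pm\theta(g^\pm)\ge\theta_0>0$. Suppose that P2 has an opening strategy such that, against any strategy of P1, the following hold with probability tending to one as $T\to\infty$:*

*(i) the pair $(s^*,b^*)$ occurs at least $\eta T$ times in the first $T$ stages;*

*(ii) $y_T$ is $(\Lambda,\epsilon)$-dominated by both $g^+$ and $g^-$.*

*Then every attainable envelope $h$ of order $k$, with modulus of continuity $\mu_h$, satisfies*
$$\operatorname{gap}(h)\ge c\,\theta_0\eta/\Lambda-Ck\epsilon-\mu_h(Ck\epsilon). \tag{5.3}$$
*In particular, if the hypothesis holds for all $\epsilon>0$, then $\gamma_k(P,r)\ge c\,\theta_0\eta/\Lambda$.*

**Proof:** Let P1 use a strategy that attains $h$, and let P2 play the opening for $T$ stages. If P1 avoided $a^1$ on at least half of the occurrences of $(s^*,b^*)$, set $g=g^+$. Otherwise he avoided $a^0$ on at least half of them, and we set $g=g^-$. P2 now follows Lemma 5.1.

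At $t=\Lambda T$, with probability tending to one,
$$\|D_gy_t\|\le Ck\epsilon,\qquad h(y_t)\le\hat r_t+\epsilon\le r^{BR}(g)-c\,\theta_0\eta/\Lambda+Ck\epsilon .$$
Here we used attainability and Lemma 5.2. The probability vector $y_t-D_gy_t$ is compatible with $g$ and lies within $Ck\epsilon$ of $y_t$. Evaluating $h$ there proves (5.3). ∎

### 5.3 An Opening with Rare Active Pairs

Playing $g^+$ itself gives domination for every $\epsilon$, but the factor $\Lambda$ may be very large. The next lemma removes the windows that are responsible for this.

**Lemma 5.4** *Suppose that $g^+$ and $g^-$ have the same support, and that for some $K\ge1$ and every $s$,*
$$\sum_b\frac{g^+(b|s)^2}{g^-(b|s)}\le1+\frac Kk,\qquad\sum_{b:\,(s,b)\text{ active}}g^+(b|s)\le\frac Kk,\qquad g^+(b^*|s^*)\ge\frac1{Kk}.$$
*Then one opening satisfies (i) and (ii) of Proposition 5.3 for all $\epsilon>0$, with $\eta=c/k$ and $\Lambda\le C$. The constants depend only on $p,S,K$.*

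**Proof:** Divide time into blocks of $k+1$ stages. For a block, draw at each state $s$ a private list of $k+1$ independent actions from $g^+(\cdot|s)$, and use its $j$-th entry at the $j$-th visit to $s$. This implements $g^+$. Whatever P1 does, $(s^*,b^*)$ then occurs in the block with probability at least $c_0=1-e^{-p/K}$.

Let $R_j(s)$ be the product of the ratios $g^+/g^-$ over the first $j$ entries of list $s$. Then $1/R_j(s)$ is a martingale with mean one, and $R_j(s)$ is a submartingale with mean at most $e^{2K}$. Let $\mathcal E$ be the event that all $R_j(s)$ lie in $[1/M,M]$, and that the lists contain at most $M$ active entries in total. By the maximal and Markov inequalities,
$$\Pr(\mathcal E^c)\le S(1+e^{2K}+2K)/M .$$
Choose $M$ so that this is at most $c_0/2$.

In the opening, P2 draws the lists conditioned on $\mathcal E$, independently for each block. Given the past, a block contains $(s^*,b^*)$ with probability at least $c_0/2$. This gives (i) with $\eta=c_0/(4(k+1))$.

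A window meets at most two blocks, and $\Pr(\mathcal E)\ge1/2$. Given the history before these blocks, the probability that the window equals $\omega$ is therefore at most
$$4\prod_{j\le k}g^+(b_j|s_j)\prod_{j<k}\max_aP(s_{j+1}|s_j,a,b_j).$$
The entries of a list that are used within the window form an interval. Hence this probability is zero unless $\omega$ contains at most $2M$ active pairs and
$$\prod_j\frac{g^+(b_j|s_j)}{g^-(b_j|s_j)}\le M^{4S}.$$
At a passive pair, the maximum and the minimum over $a$ agree. At an active pair, their ratio is at most $1/p$. By (5.1), the conditional probability of $\omega$ is thus at most $\Lambda\pi(\omega)$ for all $\pi\in\Pi(g^+)\cup\Pi(g^-)$, where
$$\Lambda=\lceil4M^{4S}p^{-2M-1}\rceil .$$
The martingale law of large numbers, applied along residue classes modulo $2(k+1)$, gives $\limsup_Ty_T(\omega)\le\Lambda\inf_\pi\pi(\omega)$ almost surely. This proves (ii). ∎

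### 5.4 Proofs of the Lower Bounds

In each case the reward is (5.2), with $\rho=0$ wherever it is not specified.

**Proof of the lower bound in Theorem 3.1(b):** Let $g^0$ play $b^*$ at $s^*$, and mix actions 1 and 2 equally elsewhere. Since $\zeta_{g^0}$ is nonzero with zero sum, it is nonzero at some $s'\ne s^*$. Set $\rho(s',1)=-\rho(s',2)=\operatorname{sign}\zeta_{g^0}(s')$.

Obtain $g^\pm$ from $g^0$ by giving action 1 probability $(1\pm\delta)/2$ at $s'$. For a small fixed $\delta\le1/2$, continuity gives $\pm\theta(g^\pm)>0$. Use $g^+$ as the opening, with $\eta=p/2$. By (5.1), every window that can occur after stage $k$ has $\pi$-probability at least $(p/4)^{k+1}$. So Proposition 5.3 applies for all $\epsilon$, with $\Lambda=\lceil(4/p)^{k+1}\rceil$. ∎

**Proof of the lower bound in Theorem 3.1(c):** At each state choose a passive action $\beta_s$ and a different action $\beta'_s$, with $\beta'_{s^*}=b^*$. Let $g^0$ play $\beta_s$, and set $\rho(s,\beta'_s)=1$. Let $g^\pm$ play $\beta_s'$ with probability
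$$\big(2\pm\operatorname{sign}\zeta_{g^0}(s)\big)/k,$$
and $\beta_s$ otherwise. These strategies are simple, converge to $g^0$, and satisfy Lemma 5.4 with a fixed $K$. Since $\zeta_{g^0}$ has zero sum,
$$\theta(g^\pm)=\big(\pm\|\zeta_{g^0}\|+o(1)\big)/k .$$
Proposition 5.3 gives $\gamma_k(P,r)\ge ck^{-2}$. ∎

**Proof of the lower bound in Theorem 3.1(d):** Choose $s^*,b^*,a^0,a^1$ so that $q\notin V$. Let $g^0$ be uniform on the passive actions at each state. If $\zeta_{g^0}$ were supported on $\mathcal S_1$, its defining equation would put $q$ in $V$. So $\zeta_{g^0}(s')\ne0$ at some state $s'$ with two passive actions $b',b''$. Set $\rho(s',b')=-\rho(s',b'')=\operatorname{sign}\zeta_{g^0}(s')$.

Obtain $g^\pm$ from $g^0$ in two steps. First mix in $b^*$ at $s^*$ with weight $1/k$. Then move probability $\pm k^{-1/2}$ from $b''$ to $b'$ at $s'$. For large $k$, these strategies are simple and satisfy Lemma 5.4 with a fixed $K$. Moreover,
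$$\theta(g^\pm)=\pm2k^{-1/2}\big(|\zeta_{g^0}(s')|+o(1)\big).$$
Proposition 5.3 gives $\gamma_k(P,r)\ge ck^{-3/2}$. ∎

**Proof of Theorem 3.2(ii):** Let $\delta=\kappa/\sqrt{k\log k}$, with $\kappa$ to be chosen. The states are 1 and 2, and $(s^*,b^*)=(1,1)$. The next state is 2 with probability $1/2+\delta$ after $(s,a,b)=(1,a^1,1)$, and with probability $1/2$ otherwise. Take $p=1/4$ and $\rho(2,1)=-\rho(2,2)=1$.

Let $g^\pm$ play action 1 at state 1, and action 1 with probability $(1\pm\delta)/2$ at state 2. The rows of $P_{f_0,g}$ coincide, so $\zeta_g=q$ and $\theta(g^\pm)=\pm\delta^2$. Use $g^+$ as the opening, with $\eta=1/8$.

Let $x_\tau$ be the conditional law of $\omega_\tau$ given the history before that window, and let $\pi\in\Pi(g^+)\cup\Pi(g^-)$. On their common support, both laws are products of $2(k+1)$ conditional probabilities. Corresponding factors either both equal one or both lie within $\delta$ of $1/2$. Under $x_\tau$, the variable $\log(x_\tau/\pi)$ is therefore a sum of $2(k+1)$ terms of size $O(\delta)$, with conditional means $O(\delta^2)$. Since $k\delta^2\to0$, Azuma's inequality gives, for large $k$,
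$$\sum_\omega\big(x_\tau(\omega)-3\pi(\omega)\big)^+\le x_\tau\{x_\tau>3\pi\}\le e^{-c/(k\delta^2)}=k^{-c/\kappa^2}.$$

Choose $\kappa$ so that the last expression is at most $k^{-N-4}$. By convexity, the same bound holds for the time average of the $x_\tau$. This average differs from $y_T$ by $o(1)$ almost surely. So Proposition 5.3 applies with $\Lambda=3$ and $\epsilon=2k^{-N-4}$. For a $k^N$-Lipschitz attainable envelope it yields
$$\operatorname{gap}(h)\ge\frac{c\kappa^2}{k\log k}-Ck^{-3},$$
which proves the claim. ∎

## 6 Conclusion and Open Questions

For positive kernels with $B\ge2$, the single-controller games of MS are the only ones in which frequencies of some finite order support the full best-response guarantee for every reward. In all other cases the worst-case gap is positive at every order, and its rate of decay is determined by the passive pairs and the subspace $V$.

Several questions remain. We have not determined the logarithmic factors. We also do not know whether the rates of Theorem 3.1 can always be reached by safe envelopes. For a fixed kernel of type (d), our bounds on the best safe gap are of order $k^{-3/2}$ from below and $k^{-1}$ from above.

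Finally, the lower bounds use positivity through (5.1), which prevents P1 from suppressing a window entirely. This can fail when some transition probabilities vanish, or when P1's own actions are recorded in the window. The classification in those settings is open.
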